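# Active Local Learning from a Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backurs, Blum and Gupta (COLT 2020) showed that a near-optimal $L$-Lipschitz predictor on $[0,1]$ can be evaluated at any point with $O(\epsilon^{-4}\log(1/\epsilon))$ label queries to a pool of $O(L\epsilon^{-4}\log(1/\epsilon))$ unlabeled samples, under an arbitrary distribution. We give a short, self-contained proof of this theorem for the same algorithm. Once the absolute loss is written as an integral of signs, the generalization step reduces to the variance of a sample mean. No covering numbers, uniform convergence theorem, symmetrization or exponential tail bounds are needed. The proof also gives better bounds: $O(1/\epsilon^4)$ labels from a pool of size $O(L/\epsilon^3+1/\epsilon^2)$. It extends directly to error estimation and to higher dimensions.

## 1 Introduction

Suppose that unlabeled examples are plentiful, each label is costly, and predictions are wanted at only a few points. Training a full model then looks wasteful. Can one answer each query with a number of labels that does not grow with the complexity of the hypothesis class, while keeping all answers consistent with one near-optimal hypothesis? Can one estimate the error of the best hypothesis on a similar budget?

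Backurs, Blum and Gupta (2020) answered both questions positively for bounded Lipschitz functions. Their algorithm cuts the domain into long intervals separated by randomly placed short ones. It runs empirical risk minimization (ERM) on each long interval and interpolates across the short ones. Most of the work in their analysis goes into showing that the local minimizers generalize, even though some intervals receive few samples. In this paper we do that work with one second-moment calculation.

Section 2 summarizes the results and Section 3 discusses earlier work. Section 4 gives the algorithm and proves the main theorem, and Section 5 concludes. The only lemma needed is proved from first principles in Appendix A. Appendix B treats higher dimensions.

## 2 Our Results

We prove (Theorem 1) that the algorithm of Backurs et al. answers all queries according to a single $L$-Lipschitz function, which is $\epsilon$-optimal with probability at least $2/3$. Each query uses $O(1/\epsilon^4)$ labels from a pool of $O(L/\epsilon^3+1/\epsilon^2)$ samples. This gives their main result (their Theorem 1). It saves a factor $\log(1/\epsilon)$ in labels and, for $L\ge1$, a factor $\epsilon^{-1}\log(1/\epsilon)$ in pool size.

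The original proof constructs a cover of the Lipschitz class using McShane's extension theorem, and then applies a general uniform convergence theorem (Anthony and Bartlett, 1999, Theorem 21.1). It sorts the long intervals into three types by mass and sample count, controls the counts with a tail bound, and combines three failure events. Our proof omits all of these steps. It starts from the identity

$$|b-y|-|a-y|=\int_a^b \operatorname{sgn}(t-y)\,dt .$$

On a cell $c$ of width about $\epsilon/L$, every hypothesis is constant up to $\epsilon$. So the hypothesis enters only through the limits of integration, and the integrand $\mathbf 1[x\in c]\operatorname{sgn}(t-y)$ is the same for all hypotheses. We bound the variance of its sample mean, integrate over $t$, and sum over cells. There is no union bound over functions. The resulting estimate holds for every sample size, including zero, so all long intervals are treated alike and Markov's inequality is used once.

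The same argument estimates the optimal error with $O(1/\epsilon^6)$ labels (Theorem 2) and works in $d$ dimensions (Theorem 5). We do not consider the separate Nadaraya–Watson result of Backurs et al.

## 3 Related Work

**Local Learning and Property Testing.** The problem, the algorithms, the treatment of the short intervals, and the reduction from error estimation to local learning are all due to Backurs et al. (2020). Their random offset is an instance of the shifting technique (Hochbaum and Maass, 1985). Their model builds on active testing (Balcan et al., 2012) and active tolerant testing (Blum and Hu, 2018). We know of no other proof of their theorem. Our contribution is the analysis of the long intervals.

**Local Computation Algorithms.** Answering queries consistently with one global solution is the theme of local computation algorithms (Rubinfeld et al., 2011). Lange et al. (2023) give local Lipschitz filters that have query access to the input function. Lange, Marcussen and Vasilyan (2026) use local correction to learn Lipschitz functions properly under the Gaussian distribution. Here the distribution is arbitrary and labels are available only on the pool.

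**Nonparametric Estimation.** Risk bounds for Lipschitz classes are usually obtained from covering numbers or Rademacher averages (von Luxburg and Bousquet, 2004; Gottlieb et al., 2017). We instead adapt three known elementary devices.

- The $L_1$ error of an empirical distribution function can be bounded by integrating its pointwise standard deviation (see Bobkov and Ledoux, 2019).
- One can bin one coordinate and apply a one-dimensional estimate in each bin. Backhoff et al. (2022) do this for the adapted Wasserstein distance, and theirs is the closest calculation we know to Lemma 3. Their rate assumes Lipschitz conditional laws, whereas we need only the predictors to be Lipschitz.
- The bound on the reciprocal of a binomial count in (4) below is standard for partitioning estimates (Györfi et al., 2002, Lemma 4.1).

Our proofs do not rely on any result from these works.

## 4 Lipschitz Functions

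### 4.1 Problem Setup

Fix $L>0$ and let $\mathcal F_L$ be the class of $L$-Lipschitz functions from $[0,1]$ to $[0,1]$. Let $\mathcal D$ be any distribution on $[0,1]\times[0,1]$, with first marginal $\mathcal D_x$. Write

$$\operatorname{err}_{\mathcal D}(f)=\mathbb E_{(x,y)\sim\mathcal D}|f(x)-y|,\qquad \operatorname{err}_{\mathcal D}(\mathcal F_L)=\inf_{g\in\mathcal F_L}\operatorname{err}_{\mathcal D}(g).$$

Put $\Delta_{\mathcal D}(f,g)=\operatorname{err}_{\mathcal D}(f)-\operatorname{err}_{\mathcal D}(g)$, and define $\Delta_{\mathcal D}(f,\mathcal F_L)$ likewise. A function $f\in\mathcal F_L$ is *$\epsilon$-optimal* if $\Delta_{\mathcal D}(f,\mathcal F_L)\le\epsilon$.

A *pool* consists of independent examples $(x_j,y_j)\sim\mathcal D$ whose labels stay hidden until queried. An *ERM* for a sample in an interval $I$ is an $L$-Lipschitz function $I\to[0,1]$ of least total absolute loss on that sample. Ties are broken by any fixed measurable rule. In particular, any function in the class may be chosen for the empty sample.

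**Local Learning.** After preprocessing that reads no labels, each query $x$ must be answered by $\tilde f(x)$ using few labels. The same $\epsilon$-optimal $\tilde f\in\mathcal F_L$ must serve for all queries.

**Error Estimation.** The task is to approximate $\operatorname{err}_{\mathcal D}(\mathcal F_L)$ within $\epsilon$ using few labels.

### 4.2 Guarantees for Local Learning

We restate the two procedures of Backurs et al. with three positive integer parameters: the length ratio $k$, the cap $m$ on samples kept per long interval, and the pool size $M$.

> **Algorithm 1: Preprocess**
>
> 1. Choose $s$ uniformly from $\{1,\dots,k\}$.
> 2. Take $[0,s/L]$ as the first long interval. Follow it alternately with open short intervals of length $1/L$ and closed long intervals of length $k/L$. Intersect these with $[0,1]$ to obtain a partition.
> 3. Draw a pool of $M$ unlabeled points. For each long interval $I$, let $S_I$ be the first $m$ pool points in $I$, or all of them if there are fewer.

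> **Algorithm 2: Query$(x)$**
>
> Let $\hat f_I$ denote the ERM on $I$, computed by querying the labels of $S_I$.
>
> 1. If $x$ lies in a long interval $I$, return $\hat f_I(x)$.
> 2. If $x$ lies in a short interval $(a,b)$ between long intervals $I$ and $J$, return the value at $x$ of the line through $(a,\hat f_I(a))$ and $(b,\hat f_J(b))$.
> 3. If $x$ lies in a final short interval $(a,1]$ following $I$, return $\hat f_I(a)$.

**Theorem 1.** *For every $\mathcal D$ and $L>0$, Algorithm 2 uses at most $2m$ labels per query, and $\tilde f(x):=\mathrm{Query}(x)$ always defines a function in $\mathcal F_L$. Over the choice of offset and pool,*

$$\mathbb E\,\Delta_{\mathcal D}(\tilde f,\mathcal F_L)\le \frac3k+\sqrt{\frac{2k^2}{m}+\frac{2(kL+1)}{M}}. \tag{1}$$

*In particular, for $\epsilon\in(0,1]$ and*

$$k=\lceil 18/\epsilon\rceil,\qquad m=k^4=O(1/\epsilon^4),\qquad M=\lceil k^2(kL+1)\rceil=O(L/\epsilon^3+1/\epsilon^2), \tag{2}$$

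*the function $\tilde f$ is $\epsilon$-optimal with probability at least $2/3$.*

*Proof.* **Lipschitzness of $\tilde f$.** The pieces of $\tilde f$ take values in $[0,1]$ and agree at their endpoints. The long pieces are $L$-Lipschitz by definition. A short piece is constant, or changes linearly by at most $1$ over a length $1/L$. Hence $\tilde f\in\mathcal F_L$.

**Error Guarantees for $\tilde f$.** Fix any $g\in\mathcal F_L$.

*Short intervals.* These contribute at most their total mass $p_{\rm sh}$ to $\Delta_{\mathcal D}(\tilde f,g)$. A point $x$ lies in a short interval only if $\lfloor Lx\rfloor\equiv s \pmod{k+1}$, which holds for at most one $s$. So $\mathbb E\,p_{\rm sh}\le1/k$.

*Long intervals.* Fix $s$. Cut each long interval $I$ into $q_I=\max\{1,\lceil kL|I|\rceil\}$ cells of length at most $1/(kL)$. Since $kL|I|\le k^2$, and this number is a positive integer except possibly for the last long interval,

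$$\max_I q_I\le k^2,\qquad \sum_I q_I\le kL+1. \tag{3}$$

Let $p_I=\mathcal D_x(I)$, ignore intervals with $p_I=0$, and let $\mathcal D_I$ be $\mathcal D$ conditioned on $x\in I$. The number $N_I$ of pool points in $I$ is binomial, so

$$\mathbb E\,\frac{p_I}{N_I+1}=\frac1{M+1}\sum_{j=0}^M\binom{M+1}{j+1}p_I^{\,j+1}(1-p_I)^{M-j}\le\frac1M. \tag{4}$$

Given which pool indices fall in $I$, the labeled sample $S_I$ consists of $n_I=\min\{N_I,m\}$ independent draws from $\mathcal D_I$. By the variance calculation in Lemma 3, the conditional expectation of $\Delta_{\mathcal D_I}(\hat f_I,g)$ is at most $2/k+\sqrt{2q_I/(n_I+1)}$. Taking expectations over the pool,

$$\begin{aligned}
\mathbb E\sum_I p_I\,\Delta_{\mathcal D_I}(\hat f_I,g)
&\le \frac2k+\mathbb E\sum_I p_I\sqrt{\frac{2q_I}{n_I+1}}\\
&\overset{\rm(i)}{\le}\frac2k+\sqrt{2\sum_I q_I\,\mathbb E\,\frac{p_I}{n_I+1}}\\
&\overset{\rm(ii)}{\le}\frac2k+\sqrt{\frac{2\max_I q_I}{m}+\frac{2\sum_I q_I}{M}} .
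\end{aligned} \tag{5}$$

Each line uses $\sum_I p_I\le1$. Step (i) is Cauchy–Schwarz. Step (ii) uses $\frac1{n_I+1}\le\frac1m+\frac1{N_I+1}$ and (4).

Insert (3), add the short intervals, and average over $s$. Since $g$ was arbitrary, this proves (1). With the parameters (2), the right side of (1) is at most $5/k\le\epsilon/3$. As $\Delta_{\mathcal D}(\tilde f,\mathcal F_L)\ge0$, Markov's inequality gives the probability bound.

**Label Query Complexity.** A query computes at most two ERMs, each from at most $m$ labels. ∎

**Comparison with the original statement.** Backurs et al. write $k=1/\epsilon$ and their proof yields excess error $O(\epsilon)$. The constant in (2) makes this rescaling explicit. The bound (1) only improves as $m$ and $M$ grow, so it also covers their larger cap and pool.

For $\epsilon\le1/2$, our pool size is $O(L\epsilon^{-4}\log(1/\epsilon))$ whenever the latter expression is $\Omega(1/\epsilon^2)$, for example when $L\ge\epsilon^2$. This condition is implicit in the original theorem, since no algorithm can succeed with a pool of size $o(1/\epsilon^2)$ (Remark 4).

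### 4.3 Guarantees for Error Estimation

Following Backurs et al., we estimate the optimal error by testing $\tilde f$ on fresh data.

> **Algorithm 3: Error**
>
> 1. Run Algorithm 1 with the parameters (2).
> 2. Draw $k^2$ fresh points $x_i$ and query their labels $y_i$.
> 3. Return the average $\hat e$ of $|\mathrm{Query}(x_i)-y_i|$.

**Theorem 2.** *For every $\mathcal D$, $L>0$ and $\epsilon\in(0,1]$, Algorithm 3 uses $O(1/\epsilon^6)$ labels and $O(L/\epsilon^3+1/\epsilon^2)$ unlabeled samples. With probability at least $2/3$, it satisfies $|\hat e-\operatorname{err}_{\mathcal D}(\mathcal F_L)|\le\epsilon$.*

The proof is in Appendix A.

## 5 Conclusion

Local learning of Lipschitz functions can be analyzed with the variance of a sample mean, Cauchy–Schwarz, the binomial theorem and Markov's inequality. This analysis leaves the algorithm unchanged and improves its guarantees. We do not claim that the exponents are optimal, and it would be interesting to determine the least number of labels needed per query.

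## Appendix A. One Dimensional Case

*Proof of Theorem 2.* Given $\tilde f$, the estimate $\hat e$ has mean $\operatorname{err}_{\mathcal D}(\tilde f)$ and variance at most $1/k^2$. By (1),

$$\mathbb E\,|\hat e-\operatorname{err}_{\mathcal D}(\mathcal F_L)|\le \frac1k+\frac5k\le\frac\epsilon3,$$

and Markov's inequality applies. The algorithm uses at most $k^2(2m+1)$ labels and $M+k^2$ samples. ∎

We next prove the lemma used in Theorem 1.

**Lemma 3.** *Let an interval $I$ be partitioned into $q$ intervals (cells) of length at most $1/(kL)$. Let $P$ be a distribution on $I\times[0,1]$, and let $\hat f$ be an ERM for $n\ge0$ independent draws from $P$. Then every $L$-Lipschitz $g:I\to[0,1]$ satisfies*

$$\mathbb E\,\Delta_P(\hat f,g)\le\frac2k+\sqrt{\frac{2q}{n+1}} .$$

*Proof.* For $n=0$ the right side exceeds $1$, so assume $n\ge1$. Fix the sample. For a function $u(x,y)$, write $Pu$ for its mean under $P$ and $P_nu$ for its sample mean. Let $x_c$ be the center of cell $c$, put $\phi_{c,t}(x,y)=\mathbf 1[x\in c]\operatorname{sgn}(t-y)$, and define, with oriented integrals,

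$$u(x,y)=|\hat f(x)-y|-|g(x)-y|,\qquad v=\sum_c\int_{g(x_c)}^{\hat f(x_c)}\phi_{c,t}\,dt .$$

For $x\in c$ we have $v(x,y)=u(x_c,y)$. Moving from $x$ to $x_c$ changes each of $\hat f$ and $g$ by at most $1/(2k)$, so $|u-v|\le1/k$ everywhere. Also $P_nu\le0$, because $\hat f$ is an ERM. Therefore

$$\Delta_P(\hat f,g)=Pu\le(P-P_n)u\le\frac2k+(P-P_n)v\le\frac2k+\sum_c\int_0^1\big|(P-P_n)\phi_{c,t}\big|\,dt .$$

The last expression does not involve $\hat f$. Now average over the sample. If $w_c=P(x\in c)$, then $(P-P_n)\phi_{c,t}$ has mean zero and variance at most $P\phi_{c,t}^2/n\le w_c/n$. By Cauchy–Schwarz,

$$\mathbb E\sum_c\int_0^1\big|(P-P_n)\phi_{c,t}\big|\,dt\le\sum_c\sqrt{\frac{w_c}n}\le\sqrt{\frac qn}\le\sqrt{\frac{2q}{n+1}} .\qquad ∎$$

The following standard lower-bound argument is used only in the comparison after Theorem 1.

**Remark 4.** For every $L>0$ and $\epsilon\le1/20$, success probability above $1/2$ requires $M=\Omega(1/\epsilon^2)$. Concentrate $\mathcal D_x$ at one point. For $j\in\{-1,0,1\}$, give the labels $0,\frac12,1$ the probabilities

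$$\tfrac12-3\epsilon-6j\epsilon,\qquad 6\epsilon,\qquad \tfrac12-3\epsilon+6j\epsilon .$$

As a function of the predicted value, the error has slope $-6\epsilon(1+2j)$ on $(0,\frac12)$ and $6\epsilon(1-2j)$ on $(\frac12,1)$. So an $\epsilon$-optimal prediction lies within $1/6$ of $(1+j)/2$, and these three ranges are disjoint. The three label laws have pairwise Kullback–Leibler divergence $O(\epsilon^2)$. By Pinsker's inequality, the three success probabilities sum to at most $1+O(\epsilon\sqrt M)$, which gives the claim.

## Appendix B. High Dimensional Case

Now let the domain be $[0,1]^d$, with Lipschitz constants measured in $\ell_\infty$. We use the box construction of Backurs et al. Take

$$k=\lceil18/\epsilon\rceil,\qquad m=k^2(2dk^2)^d,\qquad M=\lceil k^2(kL+1)^d\rceil .$$

Partition each coordinate by steps 1 and 2 of Algorithm 1, with $(L,k)$ replaced by $(L/2,dk)$. A *long box* is a product of long intervals. Draw a pool of size $M$, keep at most the first $m$ points in each long box $B$, and let $\hat f_B$ be their ERM on $B$. Extend these functions by the formula of McShane (1934), truncated at $1$:

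$$\tilde f(x)=\min\Big\{1,\ \min_B\,\min_{z\in B}\big(\hat f_B(z)+L\|x-z\|_\infty\big)\Big\}.$$

**Theorem 5.** *For every distribution on $[0,1]^d\times[0,1]$, $L>0$ and $\epsilon\in(0,1]$, the function $\tilde f$ lies in $\mathcal F_L$ and is $\epsilon$-optimal with probability at least $2/3$. Each value $\tilde f(x)$ needs at most $m=\epsilon^{-2}(O(d/\epsilon^2))^d$ labels from a pool of size $M=\epsilon^{-2}(O(1+L/\epsilon))^d$. With $k^2$ further samples and $k^2(m+1)$ labels in total, the optimal error can be estimated within $\epsilon$ with probability at least $2/3$.*

*Proof.* The function $\tilde f$ takes values in $[0,1]$ and is a minimum of $L$-Lipschitz functions, so it lies in $\mathcal F_L$. Only boxes at distance less than $1/L$ from $x$ affect $\tilde f(x)$. Distinct long boxes are at least $2/L$ apart, so there is at most one such box, and $m$ labels suffice. For $x\in B$ that box is $B$, and $\tilde f(x)=\hat f_B(x)$ because $\hat f_B$ is $L$-Lipschitz.

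Each coordinate of a fixed point falls in a short interval with probability at most $1/(dk)$. The expected mass outside the long boxes is therefore at most $1/k$.

Cut every long interval into pieces of length at most $1/(kL)$ as before, and take products of these pieces as cells. The cell counts satisfy $q_B\le(2dk^2)^d$ and $\sum_Bq_B\le(kL+1)^d$. The only geometric fact used in Lemma 3 is that each point is within $1/(2kL)$ of the center of its cell, and this holds here in $\ell_\infty$. Thus (5) applies with boxes in place of intervals, and $\mathbb E\,\Delta_{\mathcal D}(\tilde f,\mathcal F_L)\le5/k$. Both probability bounds follow as in Theorems 1 and 2. ∎
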